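# Semidefinite Hypergraph Sparsification: Nearly Tight Bounds from Chaining with Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many reweighted hyperedges of an $n$-vertex hypergraph are needed to preserve, within a factor $1\pm\varepsilon$, the sum of squared hyperedge diameters under every embedding of the vertices in $\mathbb R^d$. The case $d=1$ is spectral sparsification. For unrestricted $d$, the task is equivalent to preserving, in the Loewner order, the family of graphs used to define group leverage scores.

For $1/n\le\varepsilon\le1/2$, we show that group leverage score sampling gives in nearly-linear time a sparsifier with $O(n\varepsilon^{-2}(\log n+d))$ hyperedges. With $O(n\varepsilon^{-2}\log n\cdot\min\{\log\log n,\varepsilon^{-2}\})$ hyperedges it handles all $d$ at once. Conversely, $\Omega(n\varepsilon^{-2}\log n)$ hyperedges can be necessary when $d\ge\log n$ and $n^{-c}\le\varepsilon\le1/56$, for a constant $c>0$. In this range the bounds match if $d=O(\log n)$ or $\varepsilon$ is fixed, and they always match within $O(\log\log n)$.

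## 1 Introduction

A spectral sparsifier of a graph preserves the energy of every real-valued potential. Summing over coordinates shows that it also preserves the energy of every vector-valued potential, so it can replace the graph inside a semidefinite program. This argument fails for hypergraphs, because different coordinates may be extreme on different pairs of a hyperedge.

Let $\mathcal G=(V,E,c)$ be a weighted hypergraph on $n$ vertices. Its *rank* $r$ is the largest size of a hyperedge. The energy of an embedding $z:V\to\mathbb R^d$ is
$$\sum_{e\in E}c_e\max_{u,u'\in e}\|z_u-z_{u'}\|^2. \tag{1}$$
This is the objective of the semidefinite relaxations of hypergraph expansion [CLTZ18, LTW23]. An *$(\varepsilon,d)$-sparsifier* is a reweighted subhypergraph that preserves (1) within a factor $1\pm\varepsilon$ for every $z:V\to\mathbb R^d$. If it does so for all $d$, we call it an *$\varepsilon$-semidefinite sparsifier*.

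For $d=1$, a line of work [SY19, BST19, KKTY21] led to sparsifiers with $O(n\varepsilon^{-2}\log n\log r)$ hyperedges, due to Jambulapati, Liu and Sidford [JLS23] and to Lee [Lee23]. These constructions spread the weight of each hyperedge over its pairs, and then sample using the resulting graph. We ask whether a sparsifier can keep up with *every* graph obtainable in this way. By Lemma 1.1, this is exactly semidefinite sparsification.

Our first result is that the algorithm of [JLS23] achieves this stronger guarantee. At rank $n^{\Omega(1)}$ it needs fewer hyperedges than the analysis in [JLS23] requires for $d=1$.

**Theorem 1 (Sparsification).** *There is an algorithm that, given an $n$-vertex hypergraph, $d\ge1$ and $\varepsilon\in[1/n,1/2]$, computes with high probability in time $\widetilde O(\sum_{e\in E}|e|)$ an $(\varepsilon,d)$-sparsifier with*
$$O\big(n\varepsilon^{-2}\cdot\min\{\log n+d,\ \ \log n\log\log n,\ \ \varepsilon^{-2}\log n\}\big)$$
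*hyperedges. The last two bounds hold for semidefinite sparsifiers.*

Our second result is that a logarithm is necessary, however the hyperedges and weights are chosen. Thus the $O(n\varepsilon^{-2})$ bound for graphs [BSS12] does not extend to (1).

**Theorem 2 (Lower Bounds).** *There is a constant $C$ such that the following holds for $2\le r\le n$ and $0<\varepsilon\le1/56$.*

*(a) If $\varepsilon\ge2/\sqrt n$, some unweighted $n$-vertex hypergraph of rank at most $r$ needs $\Omega(n\varepsilon^{-2}\log\min\{r,\varepsilon^2n\})$ hyperedges in every $\varepsilon$-semidefinite sparsifier.*

*(b) If $\min\{d,\log r\}\ge C\log(1/\varepsilon)$, some such hypergraph needs $\Omega(n\varepsilon^{-2}\min\{d,\log r\})$ hyperedges in every $(\varepsilon,d)$-sparsifier.*

Suppose that $d\ge\log n$, that $n^{-1/C}\le\varepsilon\le1/56$, and that the rank is unrestricted. The optimal worst-case size is then $\Theta(n\varepsilon^{-2}\log n)$ if either $d=O(\log n)$ or $\varepsilon$ is fixed. Otherwise our bounds differ by a factor $O(\log\log n)$, and we do not close this gap.

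**Paper Organization.** The rest of the introduction gives a matrix formulation and reduces Theorem 1 to a bound on a Rademacher process. Section 2 develops the chaining method. Section 3 applies it in low dimension, and Section 4 in every dimension. Section 5 proves Theorem 2.

### 1.1 General Notation

We write $C$ for universal constants, which may change from line to line, and $x\lesssim y$ for $x\le Cy$. Logarithms are natural unless a base is shown, $\widetilde O$ hides polylogarithmic factors, and hypergraphs have at least 16 vertices. High probability means probability $1-n^{-C_0}$ for any fixed $C_0$, on which implicit constants may depend.

The identity matrix is $\mathbf I$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Mutual information is $I(\cdot\,;\cdot)$ and relative entropy is $\mathrm{KL}$.

A random variable $D$ is *$\sigma^2$-subgaussian given $Y$* if $\mathbb E[e^{D^2/\sigma^2}\mid Y]\le2$. Up to constants, this is equivalent to a Gaussian tail bound, follows from a Gaussian bound on the moment generating function, and survives centering. By Jensen's inequality it passes to $\mathbb E[D\mid Y']$ whenever $Y'$ determines $Y$.

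### 1.2 Matrix Hypergraphs and the Loewner Order

Following [JLS23], a *matrix hypergraph* $\mathcal G$ consists of nonzero rows $a_1,\dots,a_m\in\mathbb R^n$ and a partition $S_1,\dots,S_k$ of $[m]$ into groups. For $X\succeq0$ and $v\in\mathbb R^k_{\ge0}$, define
$$f_i(X)=\max_{j\in S_i}a_j^\top Xa_j,\qquad f_{\mathcal G}=\sum_if_i,\qquad f_v=\sum_iv_if_i .$$
We call $v$ an $(\varepsilon,d)$-sparsifier if $|f_v(X)-f_{\mathcal G}(X)|\le\varepsilon f_{\mathcal G}(X)$ for all $X\succeq0$ of rank at most $d$. The semidefinite case is $d=n$. To recover (1), give the hyperedge $e$ the rows $\sqrt{c_e}(\mathbf 1_u-\mathbf 1_{u'})$ for distinct $u,u'\in e$, and let $X$ be the Gram matrix of $z$.

Write $L_w=\sum_jw_ja_ja_j^\top$, and let
$$\mathcal L(v)=\Big\{L_w:\ w\ge0,\ \sum_{j\in S_i}w_j=v_i\text{ for all }i\Big\}.$$
For an ordinary hypergraph, these are the Laplacians obtained by spreading each hyperedge over its pairs.

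**Lemma 1.1.** *Let $\alpha>0$. Then $f_{v'}(X)\ge\alpha f_v(X)$ for all $X\succeq0$ if and only if every $L\in\mathcal L(v)$ has an $L'\in\mathcal L(v')$ with $L'\succeq\alpha L$.*

*Proof.* We have $f_v(X)=\max_{L\in\mathcal L(v)}\langle L,X\rangle$. By the minimax theorem,
$$\max_{L'\in\mathcal L(v')}\lambda_{\min}(L'-\alpha L)=\min_{X\succeq0,\ \operatorname{tr}X=1}\big(f_{v'}(X)-\alpha\langle L,X\rangle\big).$$
Now minimize over $L\in\mathcal L(v)$. ∎

So a semidefinite sparsifier preserves, within $1\pm\varepsilon$, the maximum over this family of every Loewner-monotone function that is homogeneous of degree one. One example is $\det(L_w)^{1/n}$, whose maximizer defines the optimal group leverage scores of [JLS23]. Another is the reweighted spectral gap of [LTW23], with the normalizing degrees held fixed.

### 1.3 Sampling by Group Leverage Score Overestimates

**Definition 1.2** ([JLS23])**.** A vector $\tau\in\mathbb R^k_{>0}$ consists of *overestimates* for $\mathcal G$ if some $L_w\in\mathcal L(1,\dots,1)$ satisfies $a_ja_j^\top\preceq\tau_iL_w$ for all $i$ and all $j\in S_i$.

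By [JLS23, Theorems 5 and 6], overestimates with $\|\tau\|_1=O(n)$ can be computed with high probability. The time is $\widetilde O(\sum_e|e|)$ for an ordinary hypergraph. In general it is $\widetilde O(\mathrm{nnz}(A)+n^\omega)$, where $A$ is the matrix of rows.

The procedure $\mathtt{Subsample}(\mathcal G,\tau,\rho)$ sets $p_i=\min\{1,\rho\tau_i\}$. Independently for each $i$, it sets $v_i=1/p_i$ with probability $p_i$ and $v_i=0$ otherwise. Define
$$\Gamma(N,d)=\min\{\log N+d,\ \log N\log\log N\}.$$

**Theorem 3 (Matrix Hypergraph Sparsification).** *For every $C_0$ there is a $C_1$ such that the following holds. Let $\tau$ be overestimates and $0<\varepsilon\le1/2$. Let $N\ge\max\{n,16\}$ bound both $\sum_ip_i$ and the number of distinct rows up to scaling. If $\rho\ge C_1\varepsilon^{-2}\Gamma(N,d)$, then $\mathtt{Subsample}$ returns an $(\varepsilon,d)$-sparsifier with probability at least $1-N^{-C_0}$.*

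The choice $N=\max\{m,n,16\}$ is always allowed. Theorem 3 follows from our main technical result.

**Theorem 4.** *Let $N\ge\max\{n,k,16\}$, and let $\mathcal A$ be a nonempty set of at most $N$ unit vectors in $\mathbb R^n$. For $i\in[k]$ let $h_i(X)=\max_{a\in\mathcal A}\beta_{i,a}\,a^\top Xa$, where $\beta_{i,a}\in[0,1]$. For $K>0$ let*
$$\mathcal B=\Big\{X\succeq0:\ \operatorname{rank}X\le d,\ \operatorname{tr}X\le1,\ \sum_ih_i(X)\le K\Big\}.$$
*Then a uniformly random $\xi\in\{\pm1\}^k$ satisfies $\mathbb E\max_{X\in\mathcal B}\sum_i\xi_ih_i(X)\lesssim\sqrt{K\,\Gamma(N,d)}$.*

*Proof of Theorem 3.* We use the self-bounding argument of Rudelson [Rud99]. Restrict to the span of the rows, and change basis so that $L_w=\mathbf I$. Then $\|a_j\|^2\le\tau_i$ for $j\in S_i$, and $\operatorname{tr}X\le f_{\mathcal G}(X)$. The functions $h_i=f_i/\tau_i$ have the form in Theorem 4, with $\mathcal A$ the normalized rows up to sign.

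Let $\mathcal B_0$ be the set of $X\succeq0$ of rank at most $d$ with $f_{\mathcal G}(X)\le1$. By homogeneity it suffices to bound $\mathcal E=\max_{\mathcal B_0}|f_v-f_{\mathcal G}|$. Let $\mathcal I$ be the set of sampled indices with $p_i<1$. For these indices $f_i/p_i=h_i/\rho$, so $\sum_{i\in\mathcal I}h_i\le\rho(1+\mathcal E)$ on $\mathcal B_0$. We symmetrize and apply Theorem 4 conditionally on the sample:
$$\mathbb E\mathcal E\le\frac4\rho\,\mathbb E\max_{X\in\mathcal B_0}\sum_{i\in\mathcal I}\xi_ih_i(X)\lesssim\mathbb E\sqrt{(1+\mathcal E)\,\Gamma(N+|\mathcal I|,d)/\rho}.$$
Since $\Gamma(x,d)/x$ decreases for $x\ge16$ and $\mathbb E|\mathcal I|\le N$, we have $\mathbb E\,\Gamma(N+|\mathcal I|,d)\le2\Gamma(N,d)$. Cauchy–Schwarz gives $\mathbb E\mathcal E\lesssim\varepsilon\sqrt{(1+\mathbb E\mathcal E)/C_1}$. Hence $\mathbb E\mathcal E\le\varepsilon/4$ for large $C_1$.

On $\mathcal B_0$, the independent centered summands $(v_i-1)f_i(X)$ are bounded by $b=1/\rho$ and have total variance at most $\sigma^2=1/\rho$. Talagrand's inequality, in the form of [Mas00], states that
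$$\Pr\big[\mathcal E\ge2\mathbb E\mathcal E+C\sigma\sqrt s+Cbs\big]\le e^{-s}.$$
Take $s=C_0\log N$. ∎

*Proof of Theorem 1.* There are at most $n^2$ rows up to scaling, and $\sum_ip_i=O(\rho n)$. As $\varepsilon\ge1/n$, Theorem 3 applies with $N=n^{O(1)}$. A Chernoff bound on the sample size gives the first two bounds.

For the third, let $d'=\lceil C\varepsilon^{-2}\log n\rceil$, and let $v$ be an $(\varepsilon/3,d')$-sparsifier obtained in the same way. Given $X\succeq0$, put $X'=X^{1/2}\Pi\Pi^\top X^{1/2}$, where $\Pi\in\mathbb R^{n\times d'}$ has independent $\mathcal N(0,1/d')$ entries. Each $a_j^\top X'a_j$ is distributed as $a_j^\top Xa_j\cdot\chi^2_{d'}/d'$. A group has at most $n^2$ rows, so
$$f_i(X)\le\mathbb Ef_i(X')\le(1+\varepsilon/3)f_i(X).$$
Averaging the guarantee for $X'$ gives $|f_v(X)-f_{\mathcal G}(X)|\le\varepsilon f_{\mathcal G}(X)$. ∎

### 1.4 Overview of the Chaining Argument

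Chaining for hypergraphs involves about $\log N$ scales. At each scale one must control the row that attains the maximum in a group. A union bound over rows pays a logarithm at every scale, which leads to a product of two logarithms.

We instead treat the maximizer $X$ as a random variable and reveal it through a sequence of messages. The maximizing row of a random group is also a random variable, of entropy at most $\log(N+1)$. At each scale we pay only for what the next message says about this row. By the chain rule, these payments total $O(\log N)$.

The messages must make each $\sqrt{a^\top Xa}$ concentrated while carrying little information. We choose them to maximize a payoff minus their information content. In low dimension a quadratic payoff on a factor of $X$ is enough. In high dimension we use a barrier payoff for each magnitude of $a^\top Xa$. A sparse reference matrix lets a single barrier serve all but $O(\log\log N)$ of these magnitudes.

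### 1.5 Related Work

**Hypergraph spectral sparsification.** Liu and Zhang [LZ26] state the bound $O(n\varepsilon^{-2}\log n)$ for $d=1$. Their argument uses the estimate $\gamma_2(B_2^n,\|\cdot\|)\lesssim\mathbb E\|g\|$ for an arbitrary seminorm and a Gaussian $g$, which we believe fails for the $\ell_\infty$ norm. We do not use their result, and Section 3 gives an independent proof of it. Counting rows only up to scaling goes back to [JLS23, Lee23].

**Other sparsification objectives.** The results of [JLLS23] on sums of squared smooth norms, applied in $\mathbb R^{nd}$, give $(\varepsilon,d)$-sparsifiers of size $\widetilde O(nd\varepsilon^{-2})$. With Gaussian projection they give semidefinite sparsifiers of size $\widetilde O(n\varepsilon^{-4})$. These are the best published bounds we know for unrestricted rank. The logarithm incurred by sampling has been removed for sums of semidefinite matrices [dCSHS16], for $\ell_1$ norms at fixed accuracy [RR26], and for abelian Cayley graphs [BKMT26]. Theorem 2 shows that it cannot be removed here.

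**Information-theoretic methods.** Bounding selection bias by mutual information is due to Russo and Zou [RZ16], and was combined with chaining in [AAV18]. Charging to the entropy of an optimal action comes from the analysis of Thompson sampling in [RV16]. Lemma 2.4 is a form of the optimality condition of rate–distortion theory [Ber71], and we use it in the spirit of Eldan's measure decompositions [Eld20]. The payoff in Section 4 comes from the variational formula for fidelity (see [BJL19]). It extends the $\ell_{1/2}$ regularizer of [ALO15].

**Future work.** It would be interesting to remove the factor $\log\log n$, and to decide whether $O(n\varepsilon^{-2}\log r)$ hyperedges always suffice.

## 2 Chaining with Mutual Information

Sections 2–4 prove Theorem 4. Let $T=\lceil\log_2N\rceil$. Fix a maximizer $X=X(\xi)\in\mathcal B$, and write $g_a=\sqrt{a^\top Xa}\in[0,1]$.

**Definition 2.1 (Chains).** A *chain* is a sequence of finitely valued random variables $Y_0,\dots,Y_{T+1}$, jointly distributed with $\xi$, such that $Y_0$ is constant, $Y_{\ell+1}$ determines $Y_\ell$, and $Y_{T+1}=(Y_T,\xi)$. We write $\mathbb E_\ell=\mathbb E[\,\cdot\mid Y_\ell]$ and
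$$\mathrm{cost}=\sum_{\ell=1}^T2^{-\ell}I(\xi;Y_\ell\mid Y_{\ell-1}).$$

We define a random row $J\in\mathcal A\cup\{0\}$ using fresh randomness. Choose $i$ with probability $h_i(X)/K$, and let $J$ attain the maximum in $h_i(X)$. With the remaining probability let $J=0$.

At level $\ell$, let $\xi'$ be drawn from the law of $\xi$ given $Y_\ell$, conditionally independently of everything else. Primes denote quantities computed from $\xi'$. Define
$$V_\ell=\mathbb E\,(g_J-g'_J)_+^2 .$$

**Lemma 2.2 (Chaining).** *Every chain satisfies*
$$\mathbb E\sum_i\xi_ih_i(X)\lesssim\Big(K\,(1+\mathrm{cost})\sum_{\ell=0}^T2^\ell V_\ell\Big)^{1/2}.$$

*Proof.* Let $h=(h_i(X))_i$ and $I_\ell=I(\xi;Y_\ell)$. Since $\mathbb E\xi=0$,
$$\mathbb E\langle\xi,h\rangle=\sum_{\ell=0}^T\mathbb E\langle\mathbb E_{\ell+1}\xi,\ \mathbb E_{\ell+1}h-\mathbb E_\ell h\rangle .$$
For the first vector, Pinsker's inequality and the independence of the signs give
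$$\mathbb E\|\mathbb E_{\ell+1}\xi\|^2\le2\sum_iI(\xi_i;Y_{\ell+1})\le2I_{\ell+1}.$$
For the second, suppose that $a$ attains the maximum in $h_i(X)$. Then
$$(h_i-h_i')_+\le\beta_{i,a}(g_a^2-g_a'^2)_+\le2\sqrt{h_i}\,(g_a-g_a')_+ .$$
By the definition of $J$,
$$\mathbb E\|\mathbb E_{\ell+1}h-\mathbb E_\ell h\|^2\le\mathbb E\|h-\mathbb E_\ell h\|^2=\sum_i\mathbb E(h_i-h'_i)_+^2\le4KV_\ell .$$
Hence $\mathbb E\langle\xi,h\rangle\le\sum_\ell\sqrt{8KI_{\ell+1}V_\ell}$. As $I_{T+1}\le k\le2^T$,
$$\sum_{\ell=1}^{T+1}2^{-\ell}I_\ell\le2\sum_{\ell=1}^{T+1}2^{-\ell}(I_\ell-I_{\ell-1})\le2(\mathrm{cost}+1).$$
Cauchy–Schwarz completes the proof. ∎

The next lemma replaces the union bound over rows.

**Lemma 2.3 (Selection).** *For $0\le\ell\le T$ and $a\in\mathcal A$, let $D_{\ell,a}$ be a function of $Y_{\ell+1}$ that is $C2^{-\ell}$-subgaussian given $Y_\ell$. Put $D_{\ell,0}=0$. Then*
$$\sum_{\ell=0}^T2^\ell\,\mathbb E\Big(\sum_{s=\ell}^TD_{s,J}\Big)^2\lesssim\log N .$$

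*Proof.* We use the inequality $\mathbb E_PF\le\log\mathbb E_Qe^F+\mathrm{KL}(P\|Q)$. Take $P$ to be the law of $Y_{\ell+1}$ given $Y_\ell=y$ and $J=a$, take $Q$ to be its law given $Y_\ell=y$, and take $F=2^\ell D_{\ell,a}^2/C$. Averaging over $(y,a)$ gives
$$2^\ell\,\mathbb ED_{\ell,J}^2\lesssim1+I(J;Y_{\ell+1}\mid Y_\ell).$$
The information terms sum to $I(J;Y_{T+1})\le\log(N+1)$. Therefore $\sum_\ell2^\ell\,\mathbb ED_{\ell,J}^2\lesssim\log N$. Finally, Cauchy–Schwarz gives
$$\Big(\sum_{s\ge\ell}D_{s,J}\Big)^2\lesssim\sum_{s\ge\ell}2^{(s-\ell)/2}D_{s,J}^2.$$
Multiply by $2^\ell$ and sum over $\ell$. ∎

It remains to construct chains. Consider a payoff $\phi(z,\xi)$ for an action $z$. We assume that $\Phi(\nu)=\max_z\mathbb E_{\xi\sim\nu}\phi(z,\xi)$ is attained for every law $\nu$ and is continuous in $\nu$. In both applications this follows from an explicit description of the best action.

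**Lemma 2.4 (Messages).** *Let $\xi$ have any law $\mu$ on a finite set, and let $t>0$. There is a finitely valued $Y$ with the following properties, where $z_y$ is a best action for the law of $\xi$ given $Y=y$.*

*(i) $I(\xi;Y)\le t\big(\mathbb E\phi(z_Y,\xi)-\Phi(\mu)\big)$.*

*(ii) $\mathbb E\big[e^{t\phi(z,\xi)-t\phi(z_y,\xi)}\mid Y=y\big]\le1$ for every value $y$ and every action $z$.*

*Proof.* Let $\Psi(\nu)$ be $t\Phi(\nu)$ plus the Shannon entropy of $\nu$. The convex hull of the graph of $\Psi$ is compact. So some finite decomposition $\mu=\sum_y\pi_y\nu_y$, with all $\pi_y>0$, maximizes $\sum_y\pi_y\Psi(\nu_y)$. Let $Y$ be the index of the component. Comparison with the trivial decomposition gives (i).

For (ii), put $\nu=\nu_y$ and $F=t\phi(z,\cdot)-t\phi(z_y,\cdot)$, and let $\nu'\propto e^F\nu$. For small $s>0$ we can split $\nu=s\nu'+(1-s)\nu''$ with $\nu''$ a law. Playing $z$ on $\nu'$ and $z_y$ on $\nu''$ shows that the split changes the average of $t\Phi$ by at least $s\,\mathbb E_{\nu'}F$. It lowers the average entropy by
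$$s\,\mathrm{KL}(\nu'\|\nu)+(1-s)\mathrm{KL}(\nu''\|\nu)=s\,\mathrm{KL}(\nu'\|\nu)+O(s^2).$$
Letting $s\to0$, maximality gives $\log\mathbb E_\nu e^F=\mathbb E_{\nu'}F-\mathrm{KL}(\nu'\|\nu)\le0$. ∎

## 3 Size Bound in Low Dimension

In this section we prove the first half of Theorem 4. By Lemma 2.2, the following suffices.

**Lemma 3.1.** *There is a chain with $\mathrm{cost}\le1$ and $\sum_\ell2^\ell V_\ell\lesssim\log N+d$.*

*Proof.* Write $X=ZZ^\top$, with $Z=Z(\xi)\in\mathbb R^{n\times d}$ and $\|Z\|_F\le1$. Use the payoff $\phi(B,\xi)=2\langle B,Z\rangle-\|B\|_F^2$, whose best action is the mean of $Z$. For $\ell=1,\dots,T$, apply Lemma 2.4 with $t=2^\ell$ to the law of $\xi$ given $Y_{\ell-1}$. Append the message to $Y_{\ell-1}$ to obtain $Y_\ell$.

Let $Z_\ell=\mathbb E_\ell Z$. Property (i) gives
$$\mathrm{cost}\le\sum_{\ell=1}^T\big(\mathbb E\|Z_\ell\|_F^2-\mathbb E\|Z_{\ell-1}\|_F^2\big)\le1.$$
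Property (ii), for the action $Z_\ell+B$, gives $\mathbb E_\ell\,e^{2t\langle B,Z-Z_\ell\rangle}\le e^{t\|B\|_F^2}$. Hence, whenever $B$ is determined by $Y_\ell$ and $\|B\|_F\le1$,
$$\langle B,Z-Z_\ell\rangle\text{ is }C2^{-\ell}\text{-subgaussian given }Y_\ell. \tag{2}$$
This also holds for $\ell=0$, by boundedness. Define
$$Q=\max_{0\le\ell\le T,\ a\in\mathcal A}2^\ell\|(Z-Z_\ell)^\top a\|^2 .$$
The unit sphere of $\mathbb R^d$ has a $\frac12$-net of size at most $5^d$. So (2) and a union bound give $\mathbb EQ\lesssim d+\log N$.

Fix $a$, and write $z=Z^\top a$, $z_\ell=Z_\ell^\top a$ and $z'=Z'^\top a$. Let $\omega$ and $\omega_\ell$ be the unit vectors along $z$ and $z_\ell$, taken to be zero when the vector is zero. By (2), the variables
$$D_{\ell,a}=\langle\omega_\ell,z_{\ell+1}-z_\ell\rangle=\mathbb E_{\ell+1}\langle a\omega_\ell^\top,Z-Z_\ell\rangle$$
satisfy the hypothesis of Lemma 2.3.

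Only the case $g_a=\|z\|>0$ contributes to $V_\ell$. In that case
$$g_a-g'_a\le\langle\omega,z-z'\rangle=\langle\omega,z_\ell-z'\rangle+\sum_{s=\ell}^T\langle\omega,z_{s+1}-z_s\rangle.$$
We have $\|\omega-\omega_s\|\le2\|z-z_s\|/g_a\le2\sqrt{Q2^{-s}}/g_a$ and $\|z_{s+1}-z_s\|\le2\sqrt{Q2^{-s}}$. So replacing $\omega$ by $\omega_s$ in each term changes the sum by at most $8Q2^{-\ell}/g_a$. Since also $g_a-g_a'\le g_a$,
$$(g_a-g_a')_+\le|\langle\omega,z'-z_\ell\rangle|+\Big|\sum_{s=\ell}^TD_{s,a}\Big|+\min\Big\{g_a,\frac{8Q2^{-\ell}}{g_a}\Big\}.$$

Set $a=J$ and bound the contribution of each term to $\sum_\ell2^\ell V_\ell$.

- Given $Y_\ell$, the matrix $Z'$ is independent of $(J,\omega)$. By (2), the first term contributes $O(T)$.
- The second term contributes $O(\log N)$, by Lemma 2.3.
- For every $g>0$, summing two geometric series gives $\sum_\ell\min\{2^\ell g^2,\ 64Q^2/(2^\ell g^2)\}\lesssim Q$. So the third term contributes $O(d+\log N)$. ∎

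## 4 Size Bound in Every Dimension

The dependence on $d$ in Section 3 came from approximating the whole vector $Z^\top a$. We now control its length directly. With Lemma 2.2, the next lemma gives the second half of Theorem 4.

**Lemma 4.1.** *There is a chain with $\mathrm{cost}\lesssim\log\log N$ and $\sum_\ell2^\ell V_\ell\lesssim\log N$.*

### 4.1 A Barrier Payoff

Our actions are matrices $U\succ0$. Let $R(U)=\operatorname{tr}(U+U^{-1}-2\mathbf I)\ge0$. For $H\succeq0$ and $\theta>0$, define
$$\phi_{H,\theta}(U,X)=\langle\mathbf I-U^{-1},X\rangle-\langle H,U\rangle-\theta R(U).$$
This function is affine in $X$ and strictly concave in $U$. For $X\succeq0$ it is at most $\operatorname{tr}X-\theta R(U)$. Setting the gradient to zero shows that its maximizer is the unique positive definite solution of
$$U(H+\theta\mathbf I)U=X+\theta\mathbf I. \tag{3}$$

**Lemma 4.2.** *Let $X\succeq0$ be random with mean $\bar X$, and let $U$ maximize $\phi_{H,\theta}(\cdot,\bar X)$. Suppose that*
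$$\mathbb E\,e^{t\phi_{H,\theta}(U',X)-t\phi_{H,\theta}(U,X)}\le1\quad\text{for all }U'\succ0.$$
*Let $a$ be a unit vector with $a^\top Ua\le3$ and $\theta\le\max\{2a^\top\bar Xa,\,1/t\}$. Then $g_a-\mathbb Eg_a$ is $C/t$-subgaussian.*

*Proof.* Write $y=a^\top Xa$, $\bar y=a^\top\bar Xa$ and $u=a^\top Ua$. For $|\lambda|\le1/6$, take
$$U'=(U^{-1}-\lambda aa^\top)^{-1}=U+\frac{\lambda}{1-\lambda u}Uaa^\top U\succ0.$$
By (3), applied to $\bar X$, the payoff changes by
$$\lambda(y+\theta)-\frac{\lambda(\bar y+\theta)}{1-\lambda u}=\lambda(y-\bar y)-\frac{\lambda^2u(\bar y+\theta)}{1-\lambda u}.$$
Therefore $\mathbb Ee^{t\lambda(y-\bar y)}\le e^{18t\lambda^2(\bar y+1/t)}$.

For $s\ge1$, put $\delta=s/t$ and apply Markov's inequality with $\lambda=\pm\frac16\sqrt{\delta/(\bar y+\delta)}$. With probability at least $1-2e^{-s}$ we get $|y-\bar y|\le9\sqrt{\delta(\bar y+\delta)}$. On this event
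$$|\sqrt y-\sqrt{\bar y}|\le\min\Big\{\frac{|y-\bar y|}{\sqrt{\bar y}},\ \sqrt{|y-\bar y|}\Big\}\le13\sqrt{s/t},$$
using the first expression if $\bar y\ge\delta$ and the second otherwise. So $g_a-\sqrt{\bar y}$ is $C/t$-subgaussian, and centering finishes the proof. ∎

We need a way to certify $a^\top Ua\le3$ that survives averaging over $X$. For $B\succ0$, define
$$\kappa(B,X)=\max_{a\in\mathcal A}\int_0^\infty a^\top(B+s\mathbf I)^{-1}X(B+s\mathbf I)^{-1}a\,ds .$$
This is convex in $X$. The integral is the derivative of $B\mapsto\langle X,\log B\rangle$ in the direction $aa^\top$.

**Lemma 4.3.** *If $\kappa(H+\theta\mathbf I,X)\le4$, then the solution of (3) satisfies $a^\top Ua\le3$ for all $a\in\mathcal A$.*

*Proof.* Let $B=H+\theta\mathbf I$. The path $s\mapsto s(B+s\mathbf I)^{-1}a$ runs from $0$ to $a$, with derivative $B(B+s\mathbf I)^{-2}a$. Hence
$$a^\top Ua=2\int_0^\infty\big\langle sB^{1/2}(B+s\mathbf I)^{-2}a,\ B^{1/2}U(B+s\mathbf I)^{-1}a\big\rangle\,ds .$$
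The squared norm of the first vector integrates to $1/3$, because $\int_0^\infty s^2x(x+s)^{-4}ds=1/3$ for every $x>0$. By (3), the squared norm of the second integrates to at most $\kappa(B,X)+\theta a^\top B^{-1}a\le5$. Cauchy–Schwarz gives $a^\top Ua\le2\sqrt{5/3}<3$. ∎

### 4.2 Sparse Reference Matrices

Let $W=\lceil7\log_2T\rceil$ and $\theta_\ell=2^{W-\ell}$. We construct matrices $H_\ell$ that satisfy the hypothesis of Lemma 4.3, are cheap to describe, and change slowly with $\ell$. None are needed if $W\ge T$.

**Lemma 4.4.** *For every $X\succeq0$ with $\operatorname{tr}X\le1$, there are matrices $H_\ell\succeq0$, for $W<\ell\le T$, with the following properties.*

*(a) $H_\ell$ lies in a set of size $\exp(C2^\ell/T)$ that does not depend on $X$.*

*(b) $\operatorname{tr}H_\ell\le2$ and $\kappa(H_\ell+\theta_\ell\mathbf I,X)\le4$.*

*(c) If $\ell<T$, then $\langle H_{\ell+1}-H_\ell,U\rangle\le C/T$ for every $U\succ0$ with $\max_{a\in\mathcal A}a^\top Ua\le3$ and $\theta_\ell R(U)\le3$.*

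*Proof.* Let $G_\theta(M)=\langle X,\log(M+\theta\mathbf I)\rangle$. The logarithm is operator monotone and operator concave, so $G_\theta$ is monotone and concave.

*A dense solution.* Let $M$ maximize $G_{\theta_T}$ over the convex hull of $\{aa^\top:a\in\mathcal A\}$. By optimality, the derivative in any direction $aa^\top$ is at most the derivative in the direction $M$. The latter equals $\langle X,M(M+\theta_T\mathbf I)^{-1}\rangle\le1$. So $\kappa(M+\theta_T\mathbf I,X)\le1$. The same holds for every $\theta\ge\theta_T$, since increasing $\theta$ only removes part of the range of integration. By concavity, every nonnegative combination $\Delta$ of the matrices $aa^\top$ then satisfies
$$G_\theta(M+\Delta)\le G_\theta(M)+\operatorname{tr}\Delta. \tag{4}$$

*Sampling.* Fix $\ell$. Let $\theta=\theta_\ell<1$, $\eta=T^{-2}$ and $q=\lceil C\eta^{-2}\theta^{-1}\log N\rceil$. Draw $q$ independent matrices $aa^\top$ from a distribution with mean $M$. After conjugation by $(M+\theta\mathbf I)^{-1/2}$, each has norm at most $1/\theta$ and mean at most $\mathbf I$. By the matrix Bernstein inequality [Tro12], the conjugated average deviates from its mean by more than $\eta$ with probability at most $2ne^{-q\theta\eta^2/3}<1$. So some average $M_\ell$ of $q$ matrices $aa^\top$ satisfies
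$$-\eta(M+\theta\mathbf I)\preceq M_\ell-M\preceq\eta(M+\theta\mathbf I). \tag{5}$$

*Repair.* Start with $\Delta=0$, and write $B=M_\ell+\Delta+\theta\mathbf I$. While $\kappa(B,X)>4$, add $\theta aa^\top$ to $\Delta$, where $a$ attains the maximum in $\kappa$. For $\beta\ge0$,
$$(B+\beta aa^\top+s\mathbf I)^{-1}a=\frac{(B+s\mathbf I)^{-1}a}{1+\beta a^\top(B+s\mathbf I)^{-1}a},$$
and the denominator is at most $1+\beta/\theta$. So each step raises $G_\theta(M_\ell+\Delta)$ by at least $4\int_0^\theta(1+\beta/\theta)^{-2}d\beta=2\theta$. By (5), monotonicity and (4), at all times
$$2\operatorname{tr}\Delta\le G_\theta(M_\ell+\Delta)-G_\theta(M_\ell)\le G_\theta(M+\Delta)-G_\theta(M)+\log\frac{1+\eta}{1-\eta}\le\operatorname{tr}\Delta+3\eta .$$
The process therefore stops after at most $3\eta/\theta\le q$ steps, at a matrix $\Delta_\ell$ with $\operatorname{tr}\Delta_\ell\le3\eta$.

Set $H_\ell=M_\ell+\Delta_\ell$. Then (b) holds. The matrix $H_\ell$ is determined by a list of at most $2q$ elements of $\mathcal A$. Since $q\log N\lesssim T^62^{\ell-W}\le2^\ell/T$, we obtain (a).

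*Slow change.* Let $F=M_{\ell+1}-M_\ell$. It has trace zero and trace norm at most $2$, and $\pm F\preceq2\eta(M+\theta_\ell\mathbf I)$ by (5). Split the spectral decomposition as $U-\mathbf I=P+P'$, where $P$ contains the eigenvalues of absolute value at most $1/T$. Then
$$\langle F,U\rangle=\langle F,P\rangle+\langle F,P'\rangle\le\frac2T+2\eta\,\langle M+\theta_\ell\mathbf I,\ |P'|\rangle.$$
Here $\langle M,|P'|\rangle\le\langle M,U+\mathbf I\rangle\le4$. An eigenvalue $x$ of $U$ with $|x-1|>1/T$ satisfies $|x-1|\le(T+1)(x-1)^2/x$. Hence
$$\theta_\ell\operatorname{tr}|P'|\le(T+1)\theta_\ell R(U)\le3(T+1),$$
and so $\langle F,U\rangle\le C/T$. Finally, $\langle\Delta_{\ell+1}-\Delta_\ell,U\rangle\le3\operatorname{tr}\Delta_{\ell+1}\le9\eta$. This proves (c). ∎

### 4.3 Constructing the Chain

*Proof of Lemma 4.1.* For $\ell=1,\dots,T$, we build $Y_\ell$ from $Y_{\ell-1}$ in two steps. First, if $\ell>W$, append the matrix $H_\ell$ that Lemma 4.4 assigns to $X(\xi)$. Second, apply Lemma 2.4 to the resulting conditional law of $\xi$, and append its message. We use $t=2^\ell$, actions $(U_0,\dots,U_W,U)$, and the payoff
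$$\sum_{s=0}^W\phi_{0,\,2^{s-\ell}}(U_s,X)+\phi_{H_\ell,\theta_\ell}(U,X).$$
The last term and the component $U$ are omitted when $\ell\le W$.

Each component of the best action given $Y_\ell$ solves (3) for $\bar X=\mathbb E_\ell X$. Suppose that $\ell>W$. Since $Y_\ell$ determines $H_\ell$, convexity gives $\kappa(H_\ell+\theta_\ell\mathbf I,\bar X)\le4$. Comparison with the action $\mathbf I$ gives $-2\le\phi_{H_\ell,\theta_\ell}(U,\bar X)\le1-\theta_\ell R(U)$. With Lemma 4.3, we conclude that
$$\max_{a\in\mathcal A}a^\top Ua\le3\qquad\text{and}\qquad\theta_\ell R(U)\le3. \tag{6}$$

*The cost.* By Lemma 4.4(a), the first step adds at most $C/T$ to the cost at each level.

For the second step, let $P_\ell$ be the expected payoff of the best action given $Y_\ell$, and let $P_0=0$. Then $P_T\le W+2$. Just before the second step we may reuse the action from level $\ell-1$, playing $\mathbf I$ in any new component. Its payoff changes in three ways.

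- Each parameter $\theta$ is halved, which cannot lower the payoff.
- $H_{\ell-1}$ is replaced by $H_\ell$. This loses at most $C/T$, by (6) and Lemma 4.4(c).
- At $\ell=W+1$ the last term appears, which loses at most $2$.

By Lemma 2.4(i), the second step adds at most $P_\ell-P_{\ell-1}+C/T+2\cdot\mathbb 1[\ell=W+1]$ to the cost. Summing over $\ell$ gives $\mathrm{cost}\le W+C\lesssim\log\log N$.

*Concentration.* Fix $1\le\ell\le T$, a value of $Y_\ell$, and $a\in\mathcal A$. Let $\bar y=a^\top\bar Xa\le1$. Varying one component of the action in Lemma 2.4(ii) gives the exponential hypothesis of Lemma 4.2 for each term of the payoff. We choose a term as follows.

- If $\bar y\le2^{W-\ell}$, take the least $s\ge0$ with $\theta=2^{s-\ell}\ge\bar y$. Then $\theta\le\max\{2\bar y,2^{-\ell}\}$. Also $U_s=(\mathbf I+\bar X/\theta)^{1/2}$, so $a^\top U_sa\le\sqrt{1+\bar y/\theta}\le\sqrt2$.
- Otherwise $\ell>W$ and $\theta_\ell<\bar y$. Take the last term and use (6).

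In both cases Lemma 4.2 shows that $g_a-\mathbb E_\ell g_a$ is $C2^{-\ell}$-subgaussian given $Y_\ell$. For $\ell=0$ this holds by boundedness.

The variables $D_{\ell,a}=\mathbb E_{\ell+1}g_a-\mathbb E_\ell g_a$ therefore satisfy the hypothesis of Lemma 2.3, and
$$g_a-g'_a=\sum_{s=\ell}^TD_{s,a}-(g'_a-\mathbb E_\ell g_a).$$
Set $a=J$. The last term has second moment $O(2^{-\ell})$, because $\xi'$ is independent of $J$ given $Y_\ell$. Lemma 2.3 now gives $\sum_\ell2^\ell V_\ell\lesssim\log N$. ∎

Lemmas 2.2, 3.1 and 4.1 together prove Theorem 4.

## 5 Lower Bounds

Both constructions use a set of *anchor* vertices whose positions stay fixed. Each other vertex is *free* and has its own hyperedges. By pointing away from one of many anchors, a free vertex controls many diameters at once. We write $V_0$ for the set of free vertices.

### 5.1 Unrestricted Dimension

*Proof of Theorem 2(a).* Let $q=\lfloor1/(100\varepsilon^2)\rfloor$ and $b=\lfloor\log_2\min\{r,\varepsilon^2n\}\rfloor\ge1$. The anchors are the pairs $(i,x)\in[q]\times\{0,1\}^b$. There are at most $n/100$ of them. For $u\in V_0$, $i\in[q]$ and $s\in[b]$, include the hyperedge
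$$e(u,i,s)=\{u\}\cup\{(i,x):x_s=1\}.$$
It has $1+2^{b-1}\le r$ vertices. The number of hyperedges is $k=|V_0|qb=\Omega(n\varepsilon^{-2}b)$.

Given any set $F$ of hyperedges, let $x(u,i)\in\{0,1\}^b$ have bit $s$ equal to $1$ exactly when $e(u,i,s)\in F$. Place the anchor $(i,x)$ at $-\mathbf 1_{(i,x)}$, and place $u$ at the unit vector $q^{-1/2}\sum_i\mathbf 1_{(i,x(u,i))}$. Two anchors are at squared distance $2$. The squared distance from $u$ to $(i,x)$ is $2+2q^{-1/2}$ if $x=x(u,i)$, and $2$ otherwise. So each hyperedge $e$ has squared diameter
$$2+2q^{-1/2}\,\mathbb 1[e\in F].$$

Suppose that a sparsifier omits a set $F$ of at least $k/2$ hyperedges. It then gives the same energy to the embeddings for $F$ and for $\emptyset$. Their true energies have ratio at least $1+q^{-1/2}/2\ge1+5\varepsilon$. This exceeds $(1+\varepsilon)/(1-\varepsilon)$, a contradiction. ∎

### 5.2 Logarithmic Dimension

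To lower the dimension, we use a small family of sign vectors that detects every sparse reweighting.

**Lemma 5.1.** *Let $\delta\le1/4$ and $\delta^2q\ge3$. There is a set $\Sigma=-\Sigma\subseteq\{\pm1\}^q$ of size at most $q^2e^{C\delta^2q}$ with the following property. For every $y\in\mathbb R^q$ with at least $q/2$ entries equal to $-1$, some $\sigma\in\Sigma$ has $\langle y,\sigma\rangle\ge\delta q$. Moreover, no two coordinates agree on all of $\Sigma$.*

*Proof.* Fix such a $y$, and let $\sigma$ be uniform. The reverse Chernoff bound of [KY15] states that a sum of $q'$ random signs is at least $\gamma q'$ with probability at least $e^{-9\gamma^2q'/2}$, provided that $\gamma\le1/2$ and $\gamma^2q'\ge6$. Apply it with $\gamma=2\delta$ to the entries equal to $-1$. Independently, the other entries contribute a nonnegative amount with probability at least $1/2$. So the halfspace $\{\sigma:\langle y,\sigma\rangle\ge\delta q\}$ has measure at least $p=\frac12e^{-18\delta^2q}$.

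Halfspaces have VC dimension at most $q+1$. By the net theorem of [HW87], some set of $O((q/p)\log(q/p))$ points meets every halfspace of measure at least $p$. Add the $q$ vectors with exactly one negative entry, and close the set under negation. ∎

*Proof of Theorem 2(b).* Let $t=\min\{d,\log r\}$, $\delta=14\varepsilon$ and $q=\lfloor ct/\varepsilon^2\rfloor$, for a small constant $c$. If the constant in the hypothesis $t\ge C\log(1/\varepsilon)$ is large enough, Lemma 5.1 applies and gives $|\Sigma|\le e^{t/100}$. In particular $|\Sigma|+3\le r/2$. By Hoeffding's inequality for random sign vectors, there are unit vectors $x_\sigma\in\mathbb R^{d-1}$, for $\sigma\in\Sigma$, whose pairwise inner products lie in $[-\frac12,\frac12]$.

The anchors are the elements of $\Sigma$ and two more vertices $o_+$ and $o_-$. Thus $|V_0|\ge n/2$. For $u\in V_0$ and $i\in[q]$, include the hyperedge
$$e(u,i)=\{u,o_+,o_-\}\cup\{\sigma\in\Sigma:\sigma_i=1\}.$$
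Given an assignment $u\mapsto\sigma(u)\in\Sigma$, place each anchor $\sigma$ at $-x_\sigma$, each free vertex $u$ at $x_{\sigma(u)}$, and $o_\pm$ at $\pm\frac{\sqrt3}2\mathbf 1_d$. The squared distance from $u$ to $\sigma(u)$ is $4$, and that from $o_+$ to $o_-$ is $3$. All other squared distances within a hyperedge are at most $3$. So $e(u,i)$ has squared diameter exactly $(7+\sigma(u)_i)/2$.

Let $v$ be an $(\varepsilon,d)$-sparsifier, and put $y^u=(v_{e(u,i)}-1)_{i\in[q]}$. Choose $\sigma(u)$ to maximize $\langle y^u,\sigma\rangle$ over $\Sigma$. Subtracting the sparsifier's errors on the embeddings for $\sigma(\cdot)$ and $-\sigma(\cdot)$ gives
$$\sum_{u\in V_0}\langle y^u,\sigma(u)\rangle\le7\varepsilon q|V_0| .$$
Every term is nonnegative, because $\Sigma=-\Sigma$. A term is at least $14\varepsilon q$ if $u$ loses at least half of its hyperedges. So this happens for at most half of the free vertices. The sparsifier therefore keeps at least $q|V_0|/4=\Omega(n\varepsilon^{-2}t)$ hyperedges. ∎
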